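# Dissecting Hidden Synergy

Claude

*Autonomous unpublished manuscript*

## Abstract

Intersectional discrimination is often assessed through interaction terms. For two sensitive attributes with monotone effects, the positive part of the interaction term is exactly the share of individuals on whom the attributes must act in synergy. This paper determines how far that link extends to $k$ attributes. Suppose that every group of $r$ attributes, at every value of the others, is compatible with a complete absence of synergy. We construct selection rates with this property that nevertheless force synergy in a share
$$\left(\frac{k-r+1}{k+r-1}\right)^2-o(1)$$
of the population, and we prove that no selection rates force asymptotically more. The result is uniform in $r$. Pairwise interaction terms can thus miss synergy in all but about $4/k$ of the population, and terms involving half of the attributes can still miss it in about one ninth. The pairwise case also shows that the worst ratio between the polymatroid and normal bounds of database theory is $(1/4+o(1))k$.

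## 1 Introduction

An automated hiring or lending system usually has to be audited with respect to several sensitive attributes. An auditor then needs to know whether the attributes act separately or whether some decisions depend on a combination of them. Since the number of combinations is exponential, the attributes are typically examined a few at a time.

Two notions must be kept apart. *Interaction* is a departure of selection rates from additivity, and it can be computed from data. *Synergy* is a property of an individual, who is selected under some combination of attributes and under no smaller part of it. Data can force a certain amount of synergy without revealing who is affected.

Binkytė, Zhioua and Turki [4] give a closed form for the interaction bias of two binary attributes. They relate it to synergy through a condition of VanderWeele and Robins [13], and their experiments read a negative synergy contrast as absence of synergy. Sjölander et al. [10] bound the prevalence of causal interaction between two exposures. For more exposures, VanderWeele and Richardson [12] give sufficient conditions for a specified group to interact, and Ramsahai [8] uses polytope inequalities to detect collections of interaction patterns. Choquet's theory of alternating set functions [5] implies that synergy-free selection rates are characterized by the signs of the interaction terms of all orders. Bérczi et al. [3] study alternation of finite order, and they find the largest *additive* function that can be subtracted from an increasing submodular function while leaving it increasing. To our knowledge, no earlier work determines how much synergy can escape all tests of a given order.

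Our main result answers this question. Let $\mathit{Hidden}(k,r)$ be the largest share of synergy forced by selection rates in which no $r$ attributes reveal any. With $\rho=(r-1)/k$, we prove that
$$1-\mathit{Hidden}(k,r)=(1+o(1))\,\frac{4\rho}{(1+\rho)^2}\qquad(k\to\infty),$$
uniformly over $2\le r\le k$ (Theorem 5.9). The lower bound on $\mathit{Hidden}$ is an explicit construction, and it is exactly optimal for every $k$ and $r$ among rates that treat the attributes symmetrically. Most of the work goes into the matching upper bound for arbitrary rates.

## 2 Preliminaries and Known Results

### 2.1 Response types

Let $A_1,\dots,A_k$ be binary sensitive attributes and let $N=\{1,\dots,k\}$. For $S\subseteq N$, the potential outcome $Y_S\in\{0,1\}$ is the decision when $A_i$ is set to $1$ for $i\in S$ and to $0$ otherwise. The *type* of an individual is the function $S\mapsto Y_S$. A *population* is a probability distribution on types, and its *table* is
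$$p(S)=\mathbb P(Y_S=1).$$
Without confounding, $p(S)$ is the selection rate of the intersectional group $S$. We assume that $p$ is known exactly. As in the discussion of synergy in [4], effects are monotone: $Y_S\le Y_{S'}$ whenever $S\subseteq S'$.

**Definition 2.1.** A type is *synergy-free* if it is the constant $1$ or has the form $\mathrm{OR}_R(S)=\mathbf 1[S\cap R\ne\emptyset]$ for some $R\subseteq N$. Otherwise it is *synergistic*. The largest share of synergy-free types in a population with table $p$ is $\mathit{Free}(p)$. The *forced synergy* is $\mathit{Syn}(p)=1-\mathit{Free}(p)$.

Equivalently, a type is synergistic when some inclusion-minimal $S$ with $Y_S=1$ has at least two elements.

The two constant types always have shares $p(\emptyset)$ and $1-p(N)$. So if $p$ is not constant, then
$$\mathit{Syn}(p)=\big(p(N)-p(\emptyset)\big)\,\mathit{Syn}\!\left(\frac{p-p(\emptyset)}{p(N)-p(\emptyset)}\right).\tag{1}$$
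It therefore suffices to study *normalized* tables, which have $p(\emptyset)=0$ and $p(N)=1$.

### 2.2 Interaction terms

For disjoint $T\neq\emptyset$ and $F$, the interaction term of the attributes $T$ in the stratum $F$ is
$$\mathit{Interaction}(T\mid F)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\,p(F\cup U).$$
For $|T|=2$ this is the term used in [4].

By Möbius inversion, there are unique real numbers $\mu(R)$, $R\subseteq N$, such that $1-p(S)=\sum_{R\cap S=\emptyset}\mu(R)$ for all $S$. We call $\mu$ the *signed measure* of $p$ and write
$$\mu(T,F)=\sum_{R\supseteq T,\ R\cap F=\emptyset}\mu(R).$$
Then $\mu(\emptyset,F)=1-p(F)$, and for $i\notin T\cup F$,
$$\mu(T\cup\{i\},F)=\mu(T,F)-\mu(T,F\cup\{i\}).\tag{2}$$
Hence $\mu(T,F)=(-1)^{|T|-1}\mathit{Interaction}(T\mid F)$ for $T\ne\emptyset$.

**Definition 2.2.** A table *passes the audit of order $r$* if, for every $V\subseteq N$ of size $r$ and every $F\subseteq N\setminus V$, the subtable $U\mapsto p(F\cup U)$, $U\subseteq V$, is the table of a synergy-free population.

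If a table passes, no valid test applied to one such subtable can establish synergy. The next statement is Choquet's characterization [5] in this language.

**Proposition 2.3.** *A table passes the audit of order $r$ if and only if $\mu(T,F)\ge0$ for all disjoint $T,F$ with $|T|\le r$.*

*Proof.* By uniqueness of $\mu$, a synergy-free population with table $p$ must give $\mathrm{OR}_R$ the share $\mu(R)$. Such a population therefore exists exactly when $\mu\ge0$. The signed measure of the subtable indexed by $(V,F)$ gives $T\subseteq V$ the mass $\mu(T,F\cup(V\setminus T))$, which proves sufficiency. For necessity, extend $T$ to a set $V$ of size $r$. Then $\mu(T,F)$ is a sum of masses of the subtable indexed by $(V,F\setminus V)$. ∎

From now on, $2\le r\le k$ and
$$d=r-1,\qquad \rho=\frac dk,\qquad M(\rho)=\frac{4\rho}{(1+\rho)^2}.$$

## 3 Types of Synergy

### 3.1 Visible synergy

Consider a hiring system and two attributes, gender and political belief, with $1$ denoting the favored value. The only synergistic type is AND, a candidate who is hired only when favored on both counts. The interaction term equals $\mathbb P(\mathrm{AND})-\mathbb P(\mathrm{OR}_{\{1,2\}})$. Equal shares of these two types can be replaced by $\mathrm{OR}_{\{1\}}$ and $\mathrm{OR}_{\{2\}}$ without changing the table. So for $k=2$,
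$$\mathit{Syn}(p)=\max\{0,\mathit{Interaction}(\{1,2\}\mid\emptyset)\},$$
and the interaction term shows all the synergy that the data force.

### 3.2 Hidden synergy

Add age as a third attribute. Suppose that candidates with $0,1,2,3$ favored values are hired at rates $0,\frac12,1,1$. Every pairwise interaction term is $0$ or $-\frac12$, so the audit of order $2$ is passed.

However, every candidate is hired when given any two favored values. A synergy-free candidate must therefore have at least two attributes that suffice on their own. The three single-attribute rates add up to $\frac32$, so at most $\frac34$ of the candidates are synergy-free. At least a quarter are subject to synergy that no pair of attributes reveals.

**Definition 3.1.** $\mathit{Hidden}(k,r)$ is the supremum of $\mathit{Syn}(p)$ over the tables on $k$ attributes that pass the audit of order $r$.

## 4 Lower Bound on Hidden Synergy

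### 4.1 The construction

For $j\ge0$, set $\binom nj=0$ for all integers $n<j$, including negative ones. For integers $d\le m\le k$, define the normalized table
$$p_m(S)=1-\binom{m-|S|}{d}\Big/\binom md .$$
For $d=1$ this is $\min(|S|/m,1)$. In that case, the function and the counting step below appear in a separation for database queries by Valiant and Valiant [11].

**Theorem 4.1.** *The table $p_m$ passes the audit of order $r$, and*
$$\mathit{Free}(p_m)=\frac{dk}{m\,(k+d-m)}.$$

*Proof.* Put $f=m-d$. By (2) and Pascal's rule, the signed measure $\mu_m$ of $p_m$ satisfies
$$\binom md\,\mu_m(T,F)=\begin{cases}\dbinom{m-|F|-|T|}{d-|T|}&\text{if }|T|\le d,\\[8pt] \mathbf 1[\,|F|=f\,]&\text{if }|T|=d+1.\end{cases}\tag{3}$$
These numbers are nonnegative, so the audit is passed.

We have $p_m(\emptyset)=0$, and $p_m(S)=1$ whenever $|S|>f$. Every synergy-free type with positive share is therefore some $\mathrm{OR}_R$ with $|R|\ge k-f$. Hence
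$$(k-f)\,\mathit{Free}(p_m)\le\sum_i p_m(\{i\})=\frac{dk}{m}.$$

For equality, spread the mass $dk/(m(k-f))$ evenly over the types $\mathrm{OR}_R$ with $|R|=k-f$, and let $q$ be their contribution to the table. Write $(n)_t$ for the falling factorial. If $|S|=t\le f$ and $i\notin S$, then
$$q(S\cup\{i\})-q(S)=\frac dm\,\frac{(f)_t}{(k-1)_t}\le\frac dm\,\frac{(f)_t}{(m-1)_t}=p_m(S\cup\{i\})-p_m(S).$$
For $t>f$ both increments vanish. So $h=p_m-q$ is increasing, with $h(\emptyset)=0$ and $h(N)=1-q(N)$. The identity $h=\int_0^{h(N)}\mathbf 1[h>u]\,du$ supplies monotone types for the rest of the population. ∎

Taking $m=\lfloor (k+d)/2\rfloor$ gives the lower bound.

**Corollary 4.2.** *For all $2\le r\le k$,*
$$\mathit{Hidden}(k,r)\ \ge\ 1-\frac{dk}{\lfloor (k+d)^2/4\rfloor}=\frac{\lfloor (k-d)^2/4\rfloor}{\lfloor (k+d)^2/4\rfloor}.\tag{4}$$

### 4.2 Symmetric Case

A table is *symmetric* if $p(S)$ depends only on $|S|$. The next proof uses a finite form of the standard representation of multiply monotone sequences [7].

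**Theorem 4.3.** *Among symmetric tables that pass the audit of order $r$, the maximum of $\mathit{Syn}(p)$ equals the right-hand side of (4).*

*Proof.* Assume that $p$ is normalized. For $0\le j\le k-d$, let $a_j$ be the common value of $\mu(T,F)$ with $|T|=d$ and $|F|=j$. By Proposition 2.3 and (2), this sequence is nonnegative and nonincreasing. For $p_m$ it is a positive multiple of $\mathbf 1[j\le m-d]$.

We can thus choose $\lambda_m\ge0$ so that $\mu'=\mu-\sum_m\lambda_m\mu_m$ has $\mu'(T,F)=0$ whenever $|T|=d$. By (2) the same holds for $|T|>d$, so $\mu'(R)=\mu'(R,N\setminus R)=0$ for $|R|\ge d$. For $|R|<d$, (3) gives $\mu_m(R)=0$, so $\mu'(R)=\mu(R,N\setminus R)\ge0$.

It follows that $p$ is a convex combination of the tables $p_m$ and a synergy-free table. Mixing the corresponding populations gives $\mathit{Free}(p)\ge\min_m\mathit{Free}(p_m)$. ∎

Averaging a table over permutations of the attributes may lower its forced synergy, so the general case does not reduce to this one.

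## 5 Upper Bound on Hidden Synergy

Throughout this section, $p$ is a normalized table that passes the audit of order $r$.

### 5.1 Weights and questions

For a function $\varphi$ of $R\subseteq N$, write $\mu[\varphi]=\sum_R\mu(R)\varphi(R)$. Let $X_i=\mathbf 1[i\in R]$.

**Lemma 5.1.** *There are numbers $y_{S,i}\ge0$, indexed by $i\notin S$, such that the weights $w_i(F)=\sum_{S\subseteq F\setminus\{i\}}y_{S,i}$ satisfy*
$$\sum_{i\notin F}w_i(F)\ge1\quad\text{for every }F\ne N,\tag{5}$$
*and $\mathit{Free}(p)$ equals the cost*
$$c(\mu)=\sum_{S,i}y_{S,i}\;\mu\big[X_i\,\mathbf 1[S\cap R=\emptyset]\big].$$

*Proof.* Consider the linear program that maximizes $\sum_{R\neq\emptyset}\nu(R)$ over $\nu\ge0$, subject to
$$\sum_{R\ni i,\ R\cap S=\emptyset}\nu(R)\le p(S\cup\{i\})-p(S)\qquad(i\notin S).$$
The constraints say that $p-\sum_R\nu(R)\,\mathrm{OR}_R$ is increasing. The synergy-free part of any population with table $p$ is feasible. Conversely, a feasible $\nu$ extends to such a population by taking level sets of the remainder, as in Theorem 4.1. So the optimum is $\mathit{Free}(p)$. Let $y$ be an optimal dual solution. The dual constraint for $R=N\setminus F$ is (5), and the dual objective is $c(\mu)$. ∎

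Fix these weights, and note that each $w_i(F)$ is increasing in $F$. We bound the cost by treating $\mu$ as the law of a random set, to the extent that the audit allows. This is a one-sided version of the pseudo-distributions of the Sherali–Adams hierarchy [9].

Say that a signed measure $\mu$ *has order $t$* if its total mass is $1$, it gives the empty set mass $0$, and $\mu(T,F)\ge0$ whenever $|T|\le t$. The signed measure of $p$ has order $d+1$. We consider procedures that adaptively ask questions of the form "is $i\in R$?". A positive answer is a *hit* and a negative answer is a *miss*.

**Lemma 5.2.** *Let $\mu$ have order $t$, and let $\varphi(R)\ge0$ for all $R\neq\emptyset$. Suppose that a procedure computes $\varphi$ and has at most $t$ hits whenever its output is nonzero. Then $\mu[\varphi]\ge0$.*

*Proof.* The sets $R$ that produce a given transcript, with hits $T$ and misses $F$, have total mass $\mu(T,F)$. This mass is nonnegative if the output is positive. A negative output can come only from $R=\emptyset$, which has mass zero. ∎

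In particular, if a procedure never has more than $t$ hits, then $\mu$ induces an ordinary probability distribution on its transcripts. A greedy procedure already gives the right order of magnitude.

**Theorem 5.3.** $\mathit{Free}(p)\ge\rho$.

*Proof.* Let $T$ and $F$ be the current hits and misses. Always ask about an unasked $i$ with the largest $w_i(F)$. Stop after $d$ hits, or when all attributes have been asked about.

Let $R\ne\emptyset$ and $\Delta=\max\{0,1-\sum_{i\in T}w_i(F)\}$. By (5), the unasked attributes have total weight at least $\Delta$. A miss does not increase $\Delta$, and hit number $t+1$ multiplies it by at most $1-1/(k-t)$. So $\Delta\le1-d/k$ after $d$ hits, and $\Delta=0$ if no attribute is left. In both cases $\sum_{i\in T}w_i(F)\ge\rho$ at the end.

Apply Lemma 5.2 to $\sum_{i\in T}w_i(F)-\rho$, and to each function $X_i\mathbf 1[S\cap R=\emptyset]-\mathbf 1[i\in T,\,S\subseteq F]$. The latter is computed by running the procedure and then asking about $i$ and $S$, and a nonzero output involves at most $d+1$ hits. We get $c(\mu)\ge\mu\big[\sum_{i\in T}w_i(F)\big]\ge\rho$. ∎

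### 5.2 Random thresholds

The greedy argument ignores the cost of the attributes that are never asked about. To recover it, we randomize the decision to ask.

Fix an integer $n\ge1$ and reals $s>0$ and $0<\sigma\le\frac12$, and put $b=2s/\sigma$. In this subsection, $\mu$ is any signed measure of order $n+1$. Let $\xi_1,\dots,\xi_k>s$ be independent, with $\mathbb P(\xi_i>u)=s/u$ for $u\ge s$. This is the equal-revenue distribution of auction theory. Put $x_i=\min(\xi_i,b)$.

**The run.** An unasked attribute $i$ is *eligible* if $w_i(F)\ge x_i$, where $F$ is the current set of misses. Repeatedly ask about the eligible attribute of least index. Stop after $n$ hits, or when none is eligible.

Let $T$ and $F$ now denote the final hits and misses, and let $H=|T|$. The *run without $i$* follows the same rule, except that $i$ is never eligible. Denote its final misses by $F^i$ and its number of hits by $H^i$. These do not depend on $\xi_i$. Put
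$$W_i=w_i(F^i),\qquad I_i=\mathbf 1[x_i\le W_i],\qquad\langle\varphi\rangle=\sum_R\mu(R)\,\mathbb E\,\varphi(R,\xi).$$

**Lemma 5.4.** *Let $i\in R$. Apart from $i$, the run asks only questions that the run without $i$ also asks. Moreover,*

*(a) $i\in T$ implies $I_i=1$;*

*(b) $H<n$ implies $F=F^i$;*

*(c) $H=\min(n,H^i+I_i)$.*

*Proof.* A hit at $i$ does not change the set of misses, so it does not affect the eligibility of other attributes. The questions of the run other than $i$ thus form an initial segment of the run without $i$. In particular $F\subseteq F^i$, which gives (a).

If $H<n$, no attribute is eligible at the end, so the run without $i$ ends at the same point. This gives (b). In that case $i\in T$ exactly when $I_i=1$, so $H=H^i+I_i$. If $H=n$, then $n\le H^i+\mathbf 1[i\in T]\le H^i+I_i$. This proves (c). ∎

For fixed $\xi$, the product of $X_i$ with any function of these two runs can therefore be computed with at most $n+1$ hits: ask about $i$, return $0$ on a miss, and otherwise perform the run without $i$. By Lemma 5.2,

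> $(*)$ a pointwise inequality between two such products is preserved by $\langle\cdot\rangle$.

Next, let $\overline w=\min(b,\max(s,w))$ and define
$$g_i=\overline{w_i(F)}\;\mathbf 1\big[\xi_i>\overline{w_i(F)}\big],\qquad G=\sum_i g_i .$$

**Lemma 5.5.** $\langle (G-ks)^2\rangle\le ksb$.

*Proof.* First fix $R$. Let $F_t$ be the set of misses after $t$ questions, kept constant once the run stops. Put $u_i(0)=s$ and $u_i(t+1)=\overline{w_i(F_t)}$, a nondecreasing sequence. Let $\mathcal G_t$ be generated by the indicators $\mathbf 1[\xi_j>u_j(t')]$ for $j\in N$ and $t'\le t$.

The condition $w_j(F_t)\ge x_j$ holds exactly when $w_j(F_t)\ge b$ or $\xi_j\le u_j(t+1)$. By induction, the first $t$ questions and the numbers $u_j(t+1)$ are $\mathcal G_t$-measurable, and each atom of $\mathcal G_t$ is a product of intervals. On an atom where $\xi_j>u_j(t)$, the $j$th interval is $(u_j(t),\infty)$. So, given $\mathcal G_t$, the variables $\xi_j$ are independent, and each one that exceeds $u_j(t)$ exceeds $u_j(t+1)$ with probability $u_j(t)/u_j(t+1)$.

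The processes $u_i(t)\mathbf 1[\xi_i>u_i(t)]$ are therefore martingales, and so is the product of any two distinct ones. At time $k+1$ this gives $\mathbb E g_i=s$ and $\mathbb E g_ig_j=s^2$ for $i\ne j$.

These identities hold for every $R$, so they also hold under $\langle\cdot\rangle$. On functions of $\xi$ and the transcript of the run, $\langle\cdot\rangle$ is an ordinary expectation. Since $0\le g_i\le b$, we get $\langle(G-ks)^2\rangle=\sum_i\langle g_i^2\rangle-ks^2\le ksb$. ∎

The next proposition charges runs with many hits and runs with few hits to disjoint parts of the cost.

**Proposition 5.6.** *For each integer $0\le D\le n$, there are $c_+,c_-\ge0$ with $c_++c_-\le c(\mu)$ such that, with $\gamma=\langle\mathbf 1[H<D]\rangle$,*
$$\langle H\,\mathbf 1[H>D]\rangle\le\frac{\sigma^2}{s}\,c_++(1-2\sigma)\,\big\langle|R|\,\mathbf 1[H\ge D]\big\rangle,\tag{6}$$
$$\gamma\le c_-+s\,\big\langle(k-|R|)\,\mathbf 1[H<D]\big\rangle+\sqrt{ksb\,\gamma}.\tag{7}$$

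*Proof.* Define
$$c_+=\sum_i\langle X_iW_i\mathbf 1[H^i\ge D]\rangle,\qquad c_-=\sum_i\langle X_iW_i\mathbf 1[H^i<D]\rangle .$$
Both are nonnegative by $(*)$. The function $X_i(\mathbf 1[S\cap R=\emptyset]-\mathbf 1[S\subseteq F^i])$ is nonnegative. It is computed by asking about $i$, performing the run without $i$, and asking about $S$, and a nonzero output involves at most $n+1$ hits. Applying Lemma 5.2 and summing with coefficients $y_{S,i}$ gives $c_++c_-\le c(\mu)$.

*For (6).* Let $\psi(w)=\mathbb P(x_i\le w)$. It equals $0$ on $[0,s]$, $1-s/w$ on $[s,b)$, and $1$ on $[b,\infty)$. For all $w\ge0$,
$$\psi(w)\le\frac{\sigma^2}{s}\,w+1-2\sigma .$$
On the three intervals, this follows respectively from $\sigma\le\frac12$, from $s/w+\sigma^2w/s\ge2\sigma$, and from the choice of $b$. By Lemma 5.4, $(*)$, and integration over $\xi_i$,
$$\begin{aligned}\langle\mathbf 1[i\in T]\,\mathbf 1[H>D]\rangle&\le\langle X_iI_i\mathbf 1[H^i\ge D]\rangle\\&=\langle X_i\,\psi(W_i)\,\mathbf 1[H^i\ge D]\rangle\\&\le\frac{\sigma^2}{s}\langle X_iW_i\mathbf 1[H^i\ge D]\rangle+(1-2\sigma)\langle X_i\mathbf 1[H\ge D]\rangle .\end{aligned}$$
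Summing over $i$ gives (6).

*For (7).* Write $E=\mathbf 1[H<D]$. If $E=1$, the run ended with no eligible attribute. Any $i$ outside $R\cup F$ is then unasked and has $w_i(F)<x_i$, so $w_i(F)\le g_i$. Using (5) and then this observation,
$$\gamma\le\sum_i\langle E\,\mathbf 1[i\notin F]\,w_i(F)\rangle\le\sum_i\langle EX_iw_i(F)\rangle+\sum_i\langle E(1-X_i)g_i\rangle.\tag{8}$$
Lemma 5.2 justifies both steps. The first uses the run alone, and the second, taken one $i$ at a time, uses one more question.

By Lemma 5.4 and $(*)$, the first sum on the right of (8) is at most $c_-$. For the second sum, Lemma 5.4 gives
$$EX_i(g_i-s)=X_i\,\mathbf 1[H^i+I_i<D]\,\big(\overline{W_i}\,\mathbf 1[\xi_i>\overline{W_i}]-s\big).$$
Fix $R$ and all $\xi_j$ with $j\ne i$. The last two factors are nondecreasing in $\xi_i$, and the last has mean zero. By Chebyshev's association inequality, the expectation of their product over $\xi_i$ is a nonnegative function of $(H^i,W_i)$. So $(*)$ gives $\langle EX_ig_i\rangle\ge s\langle EX_i\rangle$, and the second sum is at most
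$$\langle E\,(G-s|R|)\rangle=s\langle E\,(k-|R|)\rangle+\langle E\,(G-ks)\rangle .$$
The last term is an ordinary expectation. By Cauchy–Schwarz and Lemma 5.5, it is at most $\sqrt{ksb\,\gamma}$. ∎

### 5.3 Low Order Case

**Theorem 5.7.** $\mathit{Free}(p)\ge4\rho\,\big(1-9\sqrt\rho-5k^{-1/3}\big)$.

*Proof.* Let $c=\mathit{Free}(p)$ and $\delta=\sqrt\rho+k^{-1/3}$. We may assume $c\le4\rho$ and $\delta<1$. Apply Proposition 5.6 to the signed measure of $p$ with $n=d$, $\sigma=\frac12$ and $s=(1-\delta)/k$, so that $b=4s$.

Take $D=d$ in (7). Since $\langle X_i\mathbf 1[H<d]\rangle\ge0$ for each $i$,
$$\delta\gamma\le c+2\sqrt{\gamma/k}\le c+\frac{\delta\gamma}2+\frac2{k\delta}.$$
Hence $\gamma=\langle\mathbf 1[H<d]\rangle$ satisfies $\gamma\le 2c/\delta+4/(k\delta^2)\le8\sqrt\rho+4k^{-1/3}$.

Taking $D=0$ in (6) gives $d(1-\gamma)\le\langle H\rangle\le c/(4s)$. So $c\ge4\rho(1-\delta)(1-\gamma)\ge4\rho(1-\delta-\gamma)$. ∎

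### 5.4 High Order Case

When $r$ is proportional to $k$, the terms containing $|R|$ in (6) and (7) matter, and $s$ must be tuned to $|R|$. We estimate $|R|$ by first conditioning on a random sample of coordinates, a device borrowed from correlation rounding [2].

**Theorem 5.8.** *For every integer $1\le L\le d/3$ and every $0<\delta\le1$,*
$$\mathit{Free}(p)\ge(1-\delta)M(\rho)-\frac{12}{\delta}\Big(\frac Lk+\frac1{\sqrt L}\Big).$$

*Proof.* Put $n=d-2L\ge L$.

*Conditioning.* Ask about $L$ independent uniformly random attributes, and let $\pi$ be the fraction of hits. The sample and its answers have an ordinary probability distribution. For each outcome of positive probability, let $\mu'$ be the restriction of $\mu$ to the sets consistent with the answers, rescaled to mass $1$. It has order $d+1-L=n+L+1$. In the rest of this proof, $\langle\cdot\rangle$ refers to $\mu'$.

Let $Z$ be the fraction of hits in a second, independent sample of size $L$. Put $v=\langle(Z-\pi)^2\rangle$, where the brackets also average over that sample. Writing $\mathrm{Av}$ for the average over the first sample and its answers, we claim
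$$\mathrm{Av}\,c(\mu')\le c(\mu),\qquad\mathrm{Av}\,v\le1/L.\tag{9}$$
To see this, split $c(\mu)$ and $\mu[\mathbb E(Z-\pi)^2]$ according to the outcome of the first sample. The outcomes of positive probability contribute $\mathrm{Av}\,c(\mu')$ and $\mathrm{Av}\,v$. The remaining outcomes contribute nonnegative amounts by Lemma 5.2, because at most $2L$ hits are involved. Finally, for fixed $R$,
$$\mathbb E(Z-\pi)^2=\frac1{Lk^2}\sum_{i,j}\mathbf 1[X_i\neq X_j],$$
and each indicator has $\mu$-expectation at most $1$. This proves (9).

The run followed by the second sample has at most $n+L$ hits, so its transcript has an ordinary distribution under $\mu'$. For fixed $R$, the variable $Z$ is independent of $\xi$ and has mean $|R|/k$. Thus, for the indicator $E$ of any event determined by the run,
$$\big|\langle(|R|/k-\pi)E\rangle\big|=\big|\langle(Z-\pi)E\rangle\big|\le\sqrt v.\tag{10}$$

*Parameters.* Set
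$$a=\frac{\rho}{1+\delta},\qquad\sigma=\frac{1-a}2,\qquad ks=\frac{1-M(a)}{1-\pi+\delta}.$$
We have $1-M(a)=4\sigma^2/(1+a)^2$ and $\rho-a\pi=a(1-\pi+\delta)$. Therefore
$$\frac{ks}{\sigma^2}(\rho-a\pi)=M(a),\qquad 1-ks(1-\pi)\ge M(a),\tag{11}$$
$$\frac{ks}{\sigma^2}\le\frac4\delta,\qquad ks\le\frac1\delta,\qquad\sqrt{ksb}=ks\sqrt{\frac2{k\sigma}}\le\frac2{\delta\sqrt k}.\tag{12}$$
By the pigeonhole principle, some $D\in\{n-L+1,\dots,n\}$ has $\langle\mathbf 1[H=D]\rangle\le1/L$. Put $\beta=\langle\mathbf 1[H>D]\rangle$ and $\gamma=\langle\mathbf 1[H<D]\rangle$. Then $\beta+\gamma\ge1-1/L$ and $D\ge d-3L$.

*The two parts of the cost.* From (6) and (10),
$$(d-3L)\beta\le\frac{\sigma^2}s\,c_++ak\Big(\pi\big(\beta+\tfrac1L\big)+\sqrt v\Big).$$
By (11) and (12), this gives
$$c_+\ge M(a)\,\beta-\frac4\delta\Big(\frac{3L}k+\frac1L+\sqrt v\Big).$$
Likewise, (7) and (10)–(12) give
$$c_-\ge\gamma-ks\big((1-\pi)\gamma+\sqrt v\big)-\sqrt{ksb}\ \ge\ M(a)\,\gamma-\frac1\delta\Big(\sqrt v+\frac2{\sqrt k}\Big).$$
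Adding the two bounds,
$$c(\mu')\ge M(a)-\frac1\delta\Big(\frac{12L}k+\frac5L+5\sqrt v+\frac2{\sqrt k}\Big).$$
Now average. By (9) and Jensen's inequality, $\mathrm{Av}\sqrt v\le1/\sqrt L$. Since $L\le k$ and $M(a)\ge M(\rho)/(1+\delta)\ge(1-\delta)M(\rho)$, the theorem follows. ∎

### 5.5 All Orders

**Theorem 5.9.** *For all $2\le r\le k$,*
$$\max\Big\{\rho,\ \big(1-37k^{-1/12}\big)M(\rho)\Big\}\ \le\ 1-\mathit{Hidden}(k,r)\ \le\ \frac{dk}{\lfloor(k+d)^2/4\rfloor}.$$
*The right-hand side is at most $4\rho$ and equals $(1+O(k^{-2}))M(\rho)$. In particular, uniformly in $r$,*
$$\mathit{Hidden}(k,r)=\Big(\frac{k-r+1}{k+r-1}\Big)^2+o\Big(\frac rk\Big).$$

*Proof.* The right inequality is Corollary 4.2. For the left one, (1) lets us restrict to normalized tables, and Theorem 5.3 gives the bound $\rho$. For the other bound we may assume $37k^{-1/12}<1$.

If $\rho\le k^{-1/6}$, Theorem 5.7 gives $\mathit{Free}(p)\ge4\rho(1-14k^{-1/12})$, and $4\rho\ge M(\rho)$.

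If $\rho>k^{-1/6}$, take $L=\lceil k^{2/3}\rceil$ and $\delta=k^{-1/12}$ in Theorem 5.8. This is allowed because $3L\le6k^{2/3}\le k^{5/6}<d$. The subtracted term is at most $36k^{-1/4}\le36k^{-1/12}\rho\le36k^{-1/12}M(\rho)$.

The last statement follows from $1-M(\rho)=\big((k-d)/(k+d)\big)^2$. ∎

## 6 Synergy Analysis

**When hidden synergy is absent.** By (4), $\mathit{Hidden}(k,r)=0$ only when $r=k$. If the attributes are independent, averaging over the unexamined ones does not help the auditor, since the averaged tables are mixtures of subtables that pass.

**How large it can be.** The construction hides the following shares.

| | $k=3$ | $k=5$ | $k=9$ | $k=20$ |
|---|---|---|---|---|
| $r=2$ | $1/4$ | $4/9$ | $16/25$ | $9/11$ |
| $r=3$ | $0$ | $1/6$ | $2/5$ | $81/121$ |
| $r=4$ | | $1/16$ | $1/4$ | $6/11$ |

For large $k$, the least order at which a passed audit guarantees $\mathit{Syn}(p)\le\varepsilon$, for fixed $0<\varepsilon<1$, is
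$$r=\Big(\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon}+o(1)\Big)k .$$
For $\varepsilon=1\%$, this means examining about $9/11$ of the attributes together.

**The role of monotonicity.** The counting step of Theorem 4.1 does not use monotonicity of the synergistic types, so the construction forces the same share even if those types are arbitrary. The upper bound does need a fixed direction for each attribute. Suppose that disjunctions involving negated attributes also counted as synergy-free. The rule "select unless all attributes are equal" would then pass the audit of order $k-1$, because fixing any one attribute turns it into a disjunction. Yet it is not a disjunction itself, so every individual would be synergistic.

**Set functions and query bounds.** A *polymatroid* is an increasing submodular function $h$ with $h(\emptyset)=0$. It is *normal*, or a *coverage function*, if it is a nonnegative combination of the functions $\mathrm{OR}_R$. A *degree constraint* is an upper bound on $h(V)-h(U)$ for some $U\subseteq V$. Given such constraints, the *polymatroid bound* and the *normal bound* are the suprema of $h(N)$ over the two classes. They are used to estimate the logarithm of the output size of a database query. They agree when every constraint has $|U|\le1$ (see [6]), and the construction of [11] shows that their ratio is unbounded in general. The case $r=2$ determines the worst ratio asymptotically.

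**Corollary 6.1.** *For any degree constraints on $k$ variables, the polymatroid bound is at most $\big(\frac14+O(k^{-1/3})\big)k$ times the normal bound. For some constraints, the ratio is at least $\lfloor(k+1)^2/4\rfloor/k$.*

*Proof.* Let $h\neq0$ be a feasible polymatroid. Then $p=h/h(N)$ passes the audit of order $2$. The program in Lemma 5.1 gives a normal $h'$ with $h-h'$ increasing and $h'(N)=\mathit{Free}(p)\,h(N)$. No increment of $h'$ exceeds the corresponding increment of $h$, so $h'$ is feasible. Theorems 5.3 and 5.7 give the first claim.

For the second claim, let $m=\lfloor(k+1)/2\rfloor$ and impose $h(S\cup\{i\})-h(S)\le\mathbf 1[|S|<m]$ for all $i\notin S$. The polymatroid $\min(|S|,m)$ is feasible and has value $m$. By Theorem 4.1 and the program in Lemma 5.1, the normal bound is $k/(k+1-m)$. ∎

## 7 Conclusion

The interaction term of [4] captures all forced synergy between two monotone attributes. With $k$ attributes, tests on subtables of any order $r=o(k)$ can miss synergy in almost the whole population, and at order $r\approx\rho k$ the largest share missed tends to $\big((1-\rho)/(1+\rho)\big)^2$. For finite $k$, we have the exact answer for symmetric tables, and we determine $1-\mathit{Hidden}(k,r)$ within a factor of four in general. The error term in Theorem 5.9 is not optimized and is informative only for very large $k$. Whether equality holds in (4) for every $k$ and $r$ remains open.

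## References

[1] E. Balas. A sharp bound on the ratio between optimal integer and fractional covers. *Mathematics of Operations Research* 9, 1984. (The constant $\lfloor(k+1)^2/4\rfloor/k$ of Corollary 6.1 appears there as the worst integrality gap of unweighted set cover with $k$ variables.)

[2] B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.

[3] K. Bérczi, B. Gehér, A. Imolay, L. Lovász and T. Schwarcz. Monotonic decompositions of submodular set functions. arXiv:2406.04728, 2024.

[4] R. Binkytė, S. Zhioua and Y. Turki. Dissecting causal biases. arXiv:2310.13364, 2023.

[5] G. Choquet. Theory of capacities. *Annales de l'Institut Fourier* 5, 1954.

[6] S. Im, B. Moseley, H. Q. Ngo and K. Pruhs. Efficient algorithms for cardinality estimation and conjunctive query evaluation with simple degree constraints. arXiv:2504.02770, 2025.

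[7] C. Lefèvre and S. Loisel. On multiply monotone distributions, continuous or discrete, with applications. *Journal of Applied Probability* 50, 2013.

[8] R. R. Ramsahai. Probabilistic causality and detecting collections of interdependence patterns. *Journal of the Royal Statistical Society, Series B* 75, 2013.

[9] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics* 3, 1990.

[10] A. Sjölander, W. Lee, H. Källberg and Y. Pawitan. Bounds on causal interactions for binary outcomes. *Biometrics* 70, 2014.

[11] G. Valiant and P. Valiant. Size bounds for conjunctive queries with general functional dependencies. arXiv:0909.2030, 2009.

[12] T. J. VanderWeele and T. S. Richardson. General theory for interactions in sufficient cause models with dichotomous exposures. *Annals of Statistics* 40, 2012.

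[13] T. J. VanderWeele and J. M. Robins. The identification of synergism in the sufficient-component-cause framework. *Epidemiology* 18, 2007.
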